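# On the Approximability of k-Anonymity by Attribute Suppression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyerson and Williams proved that it is NP-hard to make a relation $k$-anonymous by deleting as few attributes as possible. Assuming the randomized Exponential Time Hypothesis, we determine how well this problem can be approximated as a function of the number $m$ of attributes. For every fixed $k\ge2$, even over a binary alphabet, the hypothesis rules out a randomized polynomial time algorithm with ratio $o(m/\log^2m)$. This lower bound cannot be improved. For every $\varepsilon>0$ we give a randomized polynomial time algorithm with ratio $\max\{1,\varepsilon m/\log^2m\}$. The algorithm needs no hypothesis, works over any alphabet, and allows $k$ to be part of the input.

## 1. INTRODUCTION

A table of personal records is *$k$-anonymous* if each row is identical to at least $k-1$ others. A publisher can reach this state by hiding individual entries or by withholding whole attributes. The second method has the advantage that the released table has no missing values. Consider the following staff list.

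| ward | shift | role |
|---|---|---|
| A | day | nurse |
| A | night | nurse |
| B | day | porter |
| B | day | doctor |

Hiding four entries makes it 2-anonymous: the shifts of the first two rows and the roles of the last two. If only whole attributes may be withheld, two of the three must go.

Meyerson and Williams [16] showed that minimizing the loss is NP-hard in both models for $k\ge3$. For entries, they also gave an $O(k\log k)$-approximation for fixed $k$. The ratio was later lowered to $O(k)$ [2] and, for fixed $k$, to $O(\log k)$ [11, 17]. For attributes they gave no algorithm. Scott, Srinivasan and Stege [18] extended the NP-hardness of that problem to $k=2$.

The closest approximation results that we know of concern Red-Blue Set Cover, also called depth-three Minimum Monotone Satisfying Assignment. It contains the case $k=2$, with attributes as red elements. It is NP-hard to approximate within $2^{\log^{1-o(1)}M}$, where $M$ is the number of sets [8]. Chlamtáč, Makarychev and Vakilian [6] obtained polynomial hardness from the Hypergraph Dense-vs-Random Conjecture. They also gave an $\tilde O(M^{1/3})$-approximation. Here $M$ is the number of pairs of rows, so this is no better than the trivial ratio $m$ on tables with $m^{3/2}$ or more rows. Parameterized versions are studied in [12].

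We will show that deleting all $m$ attributes is nearly the best one can guarantee. Under the randomized Exponential Time Hypothesis, an algorithm that runs in time $O((nm)^a)$ on $n$ rows cannot distinguish binary tables that need only $O(a^2\log^2m)$ deletions from those that need $m/4$. This holds for every fixed $k\ge2$. The hard tables have up to $m^{O(\log m)}$ rows. We will then give a randomized algorithm with ratio $\max\{1,\varepsilon m/\log^2m\}$ and running time $(nm)^{O(1/\varepsilon^2)}$. Under the hypothesis, therefore, every constant multiple of $m/\log^2m$ is achievable in polynomial time, and nothing of smaller order is.

Several tools come from earlier work.

* The lower bound passes through a dense constraint system, as in Aaronson, Impagliazzo and Moshkovitz [1]. Their construction loses polylogarithmic factors that we cannot afford. We avoid the loss with algebraic geometry codes, following Ben-Sasson et al. [3], and with the tensor test of Dinur, Sudan and Wigderson [9].
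* We also use the container method of Kleitman and Winston [14], which Blais and Seth [4] applied to satisfiability testing, and a disperser in the manner of Umans [20].
* The algorithm uses a variant of the random restriction lemma of Lovett, Wu and Zhang [15], and samples unmet constraints in the spirit of Clarkson [7].

The main additional ideas are the random deletion of edges in Section 3.2 and the recursion in Section 4.2. They make the two bounds meet.

## 2. NOTATION

A table is a set $V\subseteq\Sigma^m$ of $n\ge k$ rows. We write $[m]=\{1,\dots,m\}$, and $\log$ is to base 2. For rows $u,v$, let $D(u,v)=\{j:u[j]\ne v[j]\}$.

**DEFINITION 2.1.** *A set $T\subseteq[m]$ is* feasible *if for every $v\in V$ there are at least $k$ rows $u$, counting $v$ itself, with $D(u,v)\subseteq T$. The least size of a feasible set is $OPT_k(V)$.*

Thus $T$ is feasible when starring the attributes in $T$ makes the table $k$-anonymous. The set $[m]$ is always feasible, and $OPT_2(V)\le OPT_k(V)$ for $k\ge2$. A randomized algorithm has *ratio* $r$ if, with probability at least $2/3$, it returns a feasible set of size at most $r\cdot OPT_k(V)$.

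The *randomized Exponential Time Hypothesis* (ETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. Call a formula *sparse* if each clause has between one and three literals, on distinct variables, and each variable occurs in at most three clauses. By the sparsification lemma [13] and the usual splitting of variables into copies, the hypothesis gives a constant $c_0\in(0,1)$ such that satisfiability of sparse formulas with $N$ clauses has no bounded-error algorithm running in time $O(2^{c_0N})$.

## 3. HARDNESS OF ATTRIBUTE SUPPRESSION

We study the following problem from [16, Section 3.1].

**$k$-ATTRIBUTE-ANONYMITY:** *Given $V\subseteq\Sigma^m$, find a feasible set of minimum size.*

**THEOREM 3.1.** *There is a constant $c_1\ge1$ with the following property. Fix $k\ge2$ and $\theta\in(0,1)$. From a sparse formula $\varphi$ with $N$ clauses, for $N$ large, a randomized algorithm builds in time $2^{c_1\theta N}$ a table $V\subseteq\{0,1\}^m$ with $m=2^{\Theta(\theta\sqrt N)}$ such that, with probability $1-o(1)$:*

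* *if $\varphi$ is satisfiable, then $OPT_k(V)\le c_1\theta^{-2}\log^2m$;*
* *if $\varphi$ is unsatisfiable, then $OPT_2(V)\ge m/4$.*

**COROLLARY 3.1.** *Assume the randomized ETH, and fix $k\ge2$ and $a\ge1$. If a randomized algorithm for $k$-ATTRIBUTE-ANONYMITY on binary tables runs in time $O((nm)^a)$ and has ratio $\varepsilon m/\log^2m$ for all large $m$, then $\varepsilon=\Omega(1/a^2)$. In particular, no randomized polynomial time algorithm has ratio $o(m/\log^2m)$.*

PROOF. Take $\theta=c_0/(c_1a)$. The reduction followed by the algorithm takes time $O(2^{c_0N})$. Suppose $\varepsilon<\theta^2/(4c_1)$. Then we obtain a feasible set of size below $m/4$ with probability at least $2/3-o(1)$ if $\varphi$ is satisfiable, and with probability $o(1)$ otherwise. Two repetitions give a bounded-error algorithm, contrary to the choice of $c_0$. □

The theorem is proved in three steps. We turn $\varphi$ into a dense constraint system, the system into a random graph, and the graph into a table. Throughout, $N$ is sufficiently large.

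### 3.1 A dense constraint system

Let $\mathbb F$ be the field with 256 elements. Put $b=\lceil\sqrt N\rceil$, let $h$ be the least power of 16 with $h\ge12b+7$, and put $s=15h$. Thus $s=\Theta(\sqrt N)$.

**LEMMA 3.1.** *In polynomial time one can find polynomial maps $f_1,\dots,f_h:\mathbb F^h\to\mathbb F^h$ of degree at most 3 such that $\varphi$ is satisfiable if and only if some symmetric matrix $X\in\mathbb F^{h\times h}$, with rows $X_i$, satisfies $f_i(X_i)=0$ for all $i$.*

PROOF. Each variable shares a clause with at most six others. Hence the variables fall into seven classes, with no two variables of a class sharing a clause. Cut the classes into at most $3b+7$ *blocks* of size at most $b$.

A block meets at most $3b$ clauses, so each clause meets a common block with fewer than $9b$ others. Greedy coloring puts the clauses into $9b$ *groups*, with no two clauses of a group meeting a common block. Give the blocks and groups distinct indices in $[h]$.

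For a group $i$ and a block $j$, there is at most one occurrence of a variable of $j$ in a clause of $i$. Let the cells $(i,j)$ and $(j,i)$ stand for that occurrence.

In the row of a block, require cells that stand for the same variable to be equal. In the row of a group, impose for each clause the equation $\prod(x-\sigma)=0$. Here $x$ ranges over the cells of the clause, and $\sigma\in\{0,1\}$ is the value that makes the corresponding literal true. Each row has at most $h$ equations, and we pad with zeros.

A satisfying assignment gives a symmetric solution. Conversely, a symmetric solution gives each variable one value in $\mathbb F$. Replacing the values outside $\{0,1\}$ arbitrarily satisfies $\varphi$. □

We need two known families of linear codes of length $s$ over $\mathbb F$. Both can be constructed in polynomial time.

*Multiplication codes.* There are a code $\mathcal C$ of dimension $h$ and a code $\mathcal C_4$ of distance at least $7h$ that contains all coordinatewise products of at most four words of $\mathcal C$. Indeed, the Garcia–Stichtenoth tower [10] over $\mathbb F$ has a function field of genus less than $h$ with $15h$ rational places besides the rational place $P_\infty$. Evaluating $L(8hP_\infty)$ at these places gives $\mathcal C_4$, and evaluating an $h$-dimensional subspace of $L(2hP_\infty)$ gives $\mathcal C$. Generator matrices are computed in [19].

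Let $G$ be an $s\times h$ matrix whose columns span $\mathcal C$, and let $g_p$ be its $p$th row. After permuting coordinates and changing basis, its first $h$ rows form the identity. Let $\mathcal C_0$ consist of the words of $\mathcal C_4$ that vanish on the first $h$ coordinates.

*Expander codes.* For some absolute constants $c\in\mathbb N$ and $0<\alpha\le1/3$, there is a bipartite graph with left side $[s]$, left degrees at most $c$, and at most $s/4$ right vertices, in which every $Y\subseteq[s]$ of size at most $\alpha s$ has at least $3c|Y|/4$ neighbors [5]. By splitting right vertices, we obtain at most $s/2$ of them, each of degree at most $d=4c$, with no loss of expansion. Call them *checks*. For every $Y$ as above, at least $c|Y|/2$ checks have exactly one neighbor in $Y$.

The vectors that sum to zero on every check thus form a code of dimension at least $s/2$ and distance more than $\alpha s$. Let $\mathcal E$ be a subcode of dimension $h$. Let $E$ be an $s\times h$ matrix whose columns span it, with rows $e_q$.

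Put $\rho=\alpha^2/(40d)$. The next lemma and its proof are essentially those of [9].

**LEMMA 3.2.** *Let $\mathcal D\subseteq\mathbb F^s$ be a linear code of distance at least $\alpha s$. Let $A$ and $B$ be $s\times s$ matrices that differ in at most $2\rho s^2$ entries, where the rows of $A$ lie in $\mathcal E$ and the columns of $B$ lie in $\mathcal D$. Then some matrix $M$, with rows in $\mathcal E$ and columns in $\mathcal D$, equals $A$ in all but $\alpha s/10$ rows and equals $B$ in all but $\alpha s/10$ columns.*

PROOF. Call a column *bad* if $A-B$ has at least $\alpha s/d$ nonzero entries in it. At most $\alpha s/20$ columns are bad.

Take a check that touches no bad column. Its columns in $A$ sum to zero. Its columns in $B$ therefore sum to a word of $\mathcal D$ of weight below $\alpha s$, which must be zero. So every row of $A-B$ satisfies the check.

Let $Y$ be any union of supports of rows of $A-B$. By the last paragraph, a check with exactly one neighbor in $Y$ touches a bad column. If $|Y|\le\alpha s$, it follows that $c|Y|/2\le c\alpha s/20$, so $|Y|\le\alpha s/10$.

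Let $P$ be the set of rows of $A-B$ of weight at most $\alpha s/2$. It omits at most $\alpha s/10$ rows. Adding the supports of these rows one at a time, we see that their union $Y$ never exceeds size $\alpha s/10$. The matrices $A$ and $B$ agree on $P\times\overline Y$.

Restriction to $\overline Y$ is injective on $\mathcal E$, so some linear map $\mathbb F^{\overline Y}\to\mathcal E$ inverts it. Form $M$ by applying this map to each restricted row of $B$. The rows of $M$ lie in $\mathcal E$, and its columns are linear combinations of columns of $B$. Also $M$ equals $A$ on the rows in $P$. For $q\notin Y$, the $q$th columns of $M$ and $B$ are words of $\mathcal D$ that agree on $P$, so they are equal. □

For $p\in[s]$, define $\hat f_p=\sum_iG_{pi}f_i$. For a matrix $X\in\mathbb F^{h\times h}$, let $Z(X)$ be the $s\times h$ matrix whose $p$th row is $\hat f_p(g_pX)$. Each column of $Z(X)$ is a linear combination of products of at most four words of $\mathcal C$, so it lies in $\mathcal C_4$. For $p\le h$, row $p$ equals $f_p(X_p)$. Hence $X$ satisfies all the equations of Lemma 3.1 exactly when the columns of $Z(X)$ lie in $\mathcal C_0$.

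Our constraint system has $s$ *sites*, numbered by $[s]$. A *label* for site $p$ is a triple $(r_p,u_p,z_p)\in\mathbb F^h\times\mathbb F^h\times\mathcal C_0$, so there are at most $2^{10s}$ labels. Labels of distinct sites $p,q$ are *compatible* if the following equations hold, both as written and with $p$ and $q$ exchanged:

$$\langle r_p,e_q\rangle=\langle g_p,u_q\rangle,\qquad \langle u_p,e_q\rangle=\langle e_p,u_q\rangle,\qquad \langle\hat f_p(r_p),e_q\rangle=z_q[p].$$

**LEMMA 3.3.** *If $\varphi$ is satisfiable, the sites have pairwise compatible labels. Otherwise, every labeling has at least $\rho s^2$ incompatible ordered pairs.*

PROOF. Given a symmetric solution $X$, take $r_p=g_pX$, $u_q=e_qX^{\mathsf T}$ and $z_q=Z(X)e_q^{\mathsf T}$. All three equations hold.

Conversely, suppose a labeling has fewer than $\rho s^2$ incompatible ordered pairs. Including the diagonal, each equation then fails for at most $2\rho s^2$ pairs $(p,q)$.

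Apply Lemma 3.2 to the two sides of the first equation, with $\mathcal D=\mathcal C$. The resulting matrix has the form $GXE^{\mathsf T}$. Thus $r_p=g_pX$ for all but $\alpha s/10$ sites, and $u_q=e_qX^{\mathsf T}$ for all but $\alpha s/10$ sites.

Suppose $X\ne X^{\mathsf T}$. Then $E(X-X^{\mathsf T})E^{\mathsf T}$ has at least $\alpha s$ nonzero rows, each of weight at least $\alpha s$. After we discard the sites with $u_q\ne e_qX^{\mathsf T}$, at least $(0.9\alpha s)^2>2\rho s^2$ nonzero entries remain. Each is a failure of the second equation. So $X$ is symmetric.

Finally, apply Lemma 3.2 to the third equation, with $\mathcal D=\mathcal C_0$. The resulting matrix is $Z'E^{\mathsf T}$, where the columns of $Z'$ lie in $\mathcal C_0$. Row $p$ of $Z'$ equals $\hat f_p(r_p)$ for all but $\alpha s/10$ sites. Hence $Z'$ and $Z(X)$ differ in at most $\alpha s/5$ rows. By the distance of $\mathcal C_4$ they are equal, so $\varphi$ is satisfiable. □

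### 3.2 Small sets do not contain enough cliques

Define a random graph $\Gamma$ as follows. A vertex consists of a site, a label for it, and a tag in $\{0,1\}^{2s}$. There are at most $2^{13s}$ vertices. Two vertices with distinct sites and compatible labels are joined with probability $1/2$, independently. There are no other edges.

If $\varphi$ is satisfiable, then with probability $1-o(1)$ the graph has a clique with one vertex at every site. To see this, fix compatible labels and choose the tags one site at a time. Each choice fails with probability at most $(1-2^{-s})^{2^{2s}}$.

Put
$$t=\lceil\theta s\rceil,\qquad\delta=(\rho/120)^2,\qquad Q=2^{\lfloor\delta t\rfloor}.$$
A *scope* is a set of $t$ sites. A clique *realizes* a scope if the scope is its set of sites. We will show that, if $\varphi$ is unsatisfiable, $Q$ vertices are too few to realize all scopes. We begin with much smaller vertex sets.

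**LEMMA 3.4.** *Suppose $\varphi$ is unsatisfiable, and let $\Lambda$ have fewer than $s^8$ vertices. There is a family of $2^{O(\log^2s)}$ subsets of $[s]$, each of size at least $\rho s/4$, such that the sites of any clique in $\Lambda$ avoid some member of the family.*

PROOF. Two vertices *conflict* if they have distinct sites and incompatible labels. Given a clique $K\subseteq\Lambda$, we maintain a set $A_p$ of available vertices at each site $p$. Initially all of $\Lambda$ is available. The *weight* of a vertex $v$ is the sum, over the nonempty $A_p$, of the fraction of $A_p$ that conflicts with $v$.

Suppose fewer than $\rho s/4$ of the $A_p$ are empty. Choose a uniform vertex from each nonempty $A_p$, and label the other sites arbitrarily. By Lemma 3.3, at least $\rho s^2/2$ ordered pairs of chosen vertices conflict. Hence some available vertex has weight at least $\rho s/2$.

Take the first such $v$ in a fixed order. If $v\notin K$, delete it. If $v\in K$, *record* it and delete all vertices that conflict with it. Repeat until at least $\rho s/4$ of the $A_p$ are empty, and output those sites. Each step deletes a vertex, and no vertex of $K$ is ever deleted. So the process ends, and $K$ avoids the output.

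Consider the sum of $1+\ln|A_p|$ over the nonempty $A_p$. It starts at no more than $s(1+8\ln s)$. Deleting a fraction $x$ of $A_p$ lowers it by at least $x$, so each recorded vertex lowers it by at least $\rho s/2$. Thus $O(\log s)$ vertices are recorded. The recorded set determines the entire run, so there are $(s^8)^{O(\log s)}$ possible outputs. □

On $Q$ vertices this argument gives $2^{O(\log^2Q)}$ outputs, which is too many. The random edges let us reduce to the small case at polynomial cost in $Q$.

**LEMMA 3.5.** *With probability $1-o(1)$, the following holds for every nonempty vertex set $\Lambda$, with $L=|\Lambda|$. There are at most $L^4$ subsets of $\Lambda$, each with fewer than $s^8$ vertices, such that every clique in $\Lambda$ of size at most $t$ has all but at most $15\sqrt{t\log L}$ of its vertices in one of them.*

PROOF. For $L\ge2$, call a sequence of cliques in $\Lambda$ *fresh* if each has at most $t$ vertices and has at least $2t\log L$ edges that belong to no earlier clique. The probability that some $\Lambda$ of size $L$ has a fresh sequence of length $sL$ is at most
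$$2^{13sL}\cdot(L^t)^{sL}\cdot(L^{-2t})^{sL}\le2^{-sL}.$$
The sum over $L\ge2$ is $o(1)$. We assume that no such sequence exists, and argue by induction on $L$.

If $L<s^8$, use $\Lambda$ itself. Otherwise, take a maximal fresh sequence, and let $H$ be the graph on $\Lambda$ formed by its edges. The degrees of $H$ sum to at most $s^3L$. By maximality, every clique in $\Lambda$ of size at most $t$ has fewer than $2t\log L$ edges outside $H$.

Let $U$ be the set of vertices of $H$-degree above $\sqrt{s^3L}$, so that $|U|\le\sqrt{s^3L}<L$. For $v\in\Lambda\setminus U$, let $\Lambda_v$ consist of $U$, the vertex $v$, and its neighbors in $H$. Then
$$|\Lambda_v|\le2\sqrt{s^3L}+1\le s^2\sqrt L\le L^{3/4}.$$

Let $K\subseteq\Lambda$ be a clique of size at most $t$ with $x$ vertices outside $U$. If $x=0$, then $K$ lies in every $\Lambda_v$. Otherwise, one of these $x$ vertices, say $v$, is nonadjacent in $H$ to at most $4t\log L/x$ of the others. Thus
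$$|K\setminus\Lambda_v|\le\min\{x,\,4t\log L/x\}\le2\sqrt{t\log L}.$$

Apply the induction hypothesis to every $\Lambda_v$. This gives at most $L\cdot L^3$ subsets. Some one of them misses at most $(2+15\sqrt{3/4})\sqrt{t\log L}\le15\sqrt{t\log L}$ vertices of $K$. □

**LEMMA 3.6.** *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$, for every set $\Lambda$ of at most $Q$ vertices, some scope is realized by no clique in $\Lambda$.*

PROOF. We may assume $\Lambda\ne\emptyset$. Apply Lemma 3.4 to each subset given by Lemma 3.5. We obtain at most $Q^42^{O(\log^2s)}$ sets $J\subseteq[s]$, each of size at least $\rho s/4$. Every scope realized in $\Lambda$ meets one of them in at most $15\sqrt{t\log Q}\le\rho t/8$ sites.

A uniform scope meets a fixed $J$ in at least $\rho t/4$ sites on average. By the Chernoff bound for sampling without replacement, it meets $J$ in at most $\rho t/8$ sites with probability at most $e^{-\rho t/32}$. The fraction of scopes realized is therefore at most
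$$2^{4\delta t+O(\log^2s)}e^{-\rho t/32}<1.\qquad\square$$

### 3.3 Building the table

PROOF OF THEOREM 3.1. The table has $Q$ main columns and $\kappa=\lceil\log k\rceil$ extra columns, so $m=Q+\kappa$.

For each vertex $v$ of $\Gamma$, draw $15s$ main columns uniformly and independently, and call the resulting set $\chi(v)$. Write $\chi(K)=\bigcup_{v\in K}\chi(v)$. For each scope $S$, draw a uniform vector $y_S\in\{0,1\}^Q$. With probability $1-o(1)$:

1. No set of at most $Q/2$ columns contains $\chi(v)$ for $Q$ different vertices $v$. The failure probability is at most $2^Q\,2^{13sQ}\,2^{-15sQ}$.
2. Any two vectors $y_S$ differ in more than $0.4Q$ places. The failure probability is at most $4^se^{-Q/50}$.

For each scope $S$, the table contains the *anchor* row $(y_S,0^\kappa)$. For each clique $K$ realizing $S$, it also contains the $2^\kappa$ rows
$$(y_S\oplus\mathbf 1_{\chi(K)},\,x),\qquad x\in\{0,1\}^\kappa.$$
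There are at most $2^{13st}$ vertex sets of size $t$ to examine. The whole construction takes time $2^{O(st)}=2^{O(\theta N)}$.

Suppose $\varphi$ is satisfiable, and let $K^*$ be a clique with a vertex at every site. Suppress $\chi(K^*)$ and the extra columns. The $2^\kappa\ge k$ rows of any one clique become identical. The anchor of $S$ becomes identical to the rows of the subclique of $K^*$ that realizes $S$. Since $\log m\ge\delta\theta s/2$,
$$OPT_k(V)\le15s^2+\kappa\le64(\delta\theta)^{-2}\log^2m.$$

Now suppose $\varphi$ is unsatisfiable, and let $|T|\le Q/3$. By (1), the set $\Lambda=\{v:\chi(v)\subseteq T\}$ has fewer than $Q$ vertices. By Lemma 3.6, some scope $S$ is not realized in $\Lambda$.

Consider the anchor of $S$. Every other row of $S$ differs from it on a set $\chi(K)\not\subseteq T$. By (2), every row of another scope differs from it in more than $0.4Q-15st>Q/3$ places. So the anchor is still unique after $T$ is suppressed. Hence $OPT_2(V)>Q/3\ge m/4$. □

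## 4. APPROXIMATING ATTRIBUTE SUPPRESSION

We now show that the order $m/\log^2m$ in Corollary 3.1 is the right one. The notation of Section 3 is no longer in use. Fix $0<\varepsilon\le1$, and put
$$\mu=\lceil\log m\rceil,\qquad W=\mu^2/\varepsilon.$$
We assume that $m$ is large in terms of $\varepsilon$, since otherwise we can try all sets of attributes.

Fix an optimal set $T^*$, and let $w=|T^*|$. The algorithm will try every value of $w$, but does not know $T^*$. If $w>W$, the set $[m]$ is good enough. If $m^w\le n$, exhaustive search takes polynomial time. So assume
$$1\le w\le W,\qquad n<m^w.$$
Our goal is a feasible set of size at most $\beta m$, where $\beta=w/W$.

**DEFINITION 4.1.** *The* deficiency *of a set $A$ of ordered pairs of rows is*
$$\operatorname{def}(A)=\sum_{v\in V}\max\bigl\{0,\;k-|\{u:(v,u)\in A\}|\bigr\}.$$
*For $T\subseteq[m]$, let $E(T)=\{(v,u):D(u,v)\subseteq T\}$ and $\Phi(T)=\operatorname{def}(E(T))$. Let $d_v(T)$ be the contribution of $v$ to $\Phi(T)$.*

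A set $T$ is feasible exactly when $\Phi(T)=0$. The function $-\operatorname{def}$ is monotone and submodular, and removing one pair raises the deficiency by at most one.

### 4.1 Essential sets and candidate lists

The algorithm alternates between two operations. The first suppresses random attributes, which leaves each row with few partners worth considering. This is a threshold variant of [15, Lemma 2.12].

**LEMMA 4.1.** *Let $\tau_1,\tau_2,\dots$ be finitely many subsets of $[m]$ of size at most $\ell$, and let $d\ge0$ be an integer. Let $R$ contain each attribute independently with probability $p$. Call $j$* essential *if fewer than $d$ indices $j'<j$ satisfy $\tau_{j'}\subseteq\tau_j\cup R$. The expected number of essential indices is at most $dp^{-\ell}$.*

PROOF. Whether $j$ is essential depends only on $R\setminus\tau_j$. It is therefore independent of the event $\tau_j\subseteq R$, which has probability at least $p^\ell$. If both events occur, then $j$ is among the first $d$ indices whose sets lie in $R$. Summing over $j$ gives $p^\ell\sum_j\Pr[j\text{ is essential}]\le d$. □

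The second operation guesses sets that nearly contain the relevant subsets of $T^*$. Given $g\ge1$, say that a collection $\mathcal P$ *serves* a set $F$ if $|F\setminus P|\le w/g$ for some $P\in\mathcal P$. There are two ways to guess. One pays for a large $g$ in running time, and the other in solution size.

**LEMMA 4.2.** *Let $h$ be a positive multiple of $\mu$, and put $c=10h/\mu$. Let $\mathcal F$ be a family of at most $2^{5h}$ sets of size at most $w$. Without knowing $T^*$, one can compute either of the following lists, in time polynomial in $m$ and the stated bound on its length.*

*(a) A list of at most $2^{6hg}$ sets of size at most $w$, one of which serves every $F\in\mathcal F$ with $F\subseteq T^*$.*

*(b) A list of at most $2^{20h}$ sets of size at most $2w\sqrt m$, with a nonempty sublist of at most $2w(c+1)g^c$ sets that serves every such $F$.*

PROOF. For (a), list those unions of at most $g$ members of $\mathcal F$ that have size at most $w$. To find the required one, start from $\emptyset$ and repeatedly add an unserved member $F\subseteq T^*$. Each step adds more than $w/g$ elements of $T^*$, so there are fewer than $g$ steps.

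For (b), put $\lambda=2^{\mu/2}$, so that $|\mathcal F|\le\lambda^c$. For $\sigma\subseteq[m]$, let $\mathcal F_\sigma$ consist of the members that contain $\sigma$. Let $P(\sigma)$ be the set of attributes that lie in more than $|\mathcal F_\sigma|/\lambda$ members of $\mathcal F_\sigma$. Counting incidences gives $|P(\sigma)|\le w\lambda\le2w\sqrt m$. List $P(\sigma)$ for all $\sigma$ of size at most $c$. The list has length at most $(m+1)^c\le2^{20h}$.

Draw $x_1,\dots,x_c$ uniformly and independently from $T^*$, and put $\sigma_j=\{x_1,\dots,x_j\}$. Fix $F\in\mathcal F$ with $F\subseteq T^*$. Suppose $\sigma_j\subseteq F$ and $P(\sigma_j)$ does not serve $F$. With probability at least $1/g$, the next element lies in $F\setminus P(\sigma_j)$. In that case $\sigma_{j+1}\subseteq F$ and $|\mathcal F_{\sigma_{j+1}}|\le|\mathcal F_{\sigma_j}|/\lambda$. After $c$ such steps we would have $\mathcal F_{\sigma_c}=\{F\}$, and so $P(\sigma_c)=F$.

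Hence $\{P(\sigma_0),\dots,P(\sigma_c)\}$ serves $F$ with probability at least $g^{-c}$. With $\lceil wg^c\rceil$ independent sequences, $F$ is left unserved with probability at most $e^{-w}$. There are at most $2^w$ sets $F\subseteq T^*$, so some choice of sequences serves them all. □

### 4.2 The recursive algorithm

The algorithm maintains a set $T$ of suppressed attributes and a list $\mathcal B$ of candidate sets. At level $i$, a few unknown members of $\mathcal B$ will bring most of the needed pairs within $\ell_i$ attributes of agreement. At the last level $\ell_i<1$, and a greedy cover takes over.

#### 4.2.1 Choosing the parameters

Let $I$ be the least positive integer with $2^I\mu\ge\log(8n^2)$. Since $n<m^w$, we have $2^I\le10w$, so $I=O(\log\log m)$. For $0\le i\le I$, put
$$h_i=2^{I-i}\mu,\qquad p_i=\beta\,16^{-(i+1)}.$$
Note that $h_0=O(\log(nm))$. Put
$$\ell_0=w,\qquad\ell_i=\min\Bigl\{w,\frac{h_i}{\log(1/p_i)}\Bigr\}\quad(0<i<I),\qquad\ell_I=\tfrac12.$$
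For $i<I$, put $g_i=w/\ell_{i+1}$ and $c_i=10h_i/\mu$.

Let $K=(24000/\varepsilon)^2$. If $g_i\le K(3/2)^i$, level $i$ uses list (a), and we put $q_i=1$. Otherwise it uses list (b), and we put $q_i=2w(c_i+1)g_i^{c_i}$.

**LEMMA 4.3.** $q_0q_1\cdots q_{I-1}\le m^{1/3}$.

PROOF. Each factor $2w(c_i+1)$ is polylogarithmic in $m$, and so is $g_{I-1}^{c_{I-1}}=(2w)^{20}$. Together these contribute $m^{o(1)}$.

Now let $i<I-1$ be a level that uses (b). Then $g_i>1$, so
$$g_ih_i=2w\log(1/p_{i+1})=2w\bigl(\log(W/w)+4i+8\bigr)\le2W(4i+9).$$
Using $\log g\le2\sqrt g$, we obtain
$$c_i\log g_i\le\frac{40(4i+9)W}{\mu\sqrt{g_i}}\le\frac{40\mu}{\varepsilon\sqrt K}(4i+9)(2/3)^{i/2}.$$
Since $\sum_{i\ge0}(4i+9)(2/3)^{i/2}<150$, these terms sum to at most $\mu/4$. The whole product is at most $m^{1/4+o(1)}$. □

#### 4.2.2 Reducing the deficiency

Fix an order on the rows.

**Solve($i,T,\mathcal B$):**

*If $i=I$:* Start with $A=E(T)$. For $\lceil m^{1/3}\rceil\mu$ rounds, choose $B\in\mathcal B$ to minimize $\operatorname{def}(A\cup E(T\cup B))$, and add $E(T\cup B)$ to $A$. Return the union of $T$ and the chosen sets.

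*If $i<I$:*

1. Draw $R\subseteq[m]$, taking each attribute independently with probability $p_i$.
2. For each $B\in\mathcal B$, do the following.
   * Call $(v,u)\notin E(T)$ *eligible* if $\tau=D(u,v)\setminus(T\cup B)$ has size at most $\ell_i$. Its *fragment* is $\tau\setminus R$.
   * For each $v$, list the sets $\tau$ of its eligible pairs in the order of $u$. Find the essential ones as in Lemma 4.1, with $d=d_v(T)$. Let $A_B$ be the set of all essential pairs.
   * Sample $2^{5h_i}$ pairs from $A_B$ uniformly with replacement, or none if $A_B$ is empty. Apply Lemma 4.2 to their fragments, with $h=h_i$ and $g=g_i$, to obtain a list $\mathcal L_B$.
3. Put $\mathcal B'=\{B\cup P:B\in\mathcal B,\ P\in\mathcal L_B\}$ and $T_0=T\cup R$.
4. For $j=1,2,3$, put $T_j=\textbf{Solve}(i+1,T_{j-1},\mathcal B')$. Return $T_3$.

For the analysis, let $\mathcal S$ be a nonempty subcollection of $\mathcal B$. A pair $(v,u)$ is *within reach* at level $i$ if, for some $B\in\mathcal S$, the set $D(u,v)\setminus(T\cup B)$ lies in $T^*$ and has size at most $\ell_i$. Let $\Psi_i(T,\mathcal S)$ be the deficiency of the set of pairs within reach. It cannot increase when $T$ grows.

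**LEMMA 4.4.** *Let $i<I$ and $|\mathcal S|\le m^{1/3}$. After Step 3, one can choose a nonempty $\mathcal S'\subseteq\mathcal B'$ of size at most $q_i|\mathcal S|$ so that*
$$\mathbb E\,\Psi_{i+1}(T_0,\mathcal S')\le\Psi_i(T,\mathcal S)+2^{-2h_i}\Phi(T).$$

PROOF. Let $A^\circ$ consist of $E(T)$ together with, for each $B\in\mathcal S$, the pairs of $A_B$ whose fragments lie in $T^*$. We first show that $\operatorname{def}(A^\circ)\le\Psi_i(T,\mathcal S)$.

Fix $v$, and let $X_B$ be the set of its eligible pairs, with respect to $B$, whose fragments lie in $T^*$. A pair that counts against a member of $X_B$ in the definition of "essential" is an earlier member of $X_B$. So the first $d_v(T)$ members of $X_B$ are essential, or all members if there are fewer. If $|X_B|\ge d_v(T)$ for some $B\in\mathcal S$, then $v$ contributes nothing to $\operatorname{def}(A^\circ)$. Otherwise $A^\circ$ contains all these $X_B$, and hence every pair $(v,u)$ within reach. This proves the inequality.

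For $B\in\mathcal S$, let $\mathcal P_B\subseteq\mathcal L_B$ be the sublist of at most $q_i$ sets given by Lemma 4.2. Put $\mathcal S'=\{B\cup P:B\in\mathcal S,\ P\in\mathcal P_B\}$. Call a pair of $A_B$ *lost* if its fragment lies in $T^*$ but is not served by $\mathcal P_B$. Every pair of $A^\circ$ that is not lost is within reach at level $i+1$, with respect to $T_0$ and $\mathcal S'$. It remains to count the lost pairs.

Write $h=h_i$, so that $2^h\ge m^2$. We have $\mathbb E|A_B|\le2^h\Phi(T)$. For $i>0$ this follows from Lemma 4.1 and $p_i^{-\ell_i}\le2^h$. For $i=0$ it holds because $|A_B|\le n^2\le2^h$, and $A_B$ is empty when $\Phi(T)=0$.

Condition on $R$. The set of lost pairs of $A_B$ is determined by the sets $P\cap T^*$ for $P\in\mathcal P_B$. It is therefore one of at most $2^{wq_i}\le2^m$ sets fixed before the sampling. It contains no sampled pair. So the probability that it makes up more than a $2^{-4h}$ fraction of $A_B$ is at most $2^m\exp(-2^h)\le2^{-4h}$. Its conditional expected size is thus at most $2^{1-4h}|A_B|$.

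Averaging over $R$ and summing over $B\in\mathcal S$, we expect at most $m^{1/3}2^{1-3h}\Phi(T)\le2^{-2h}\Phi(T)$ lost pairs. □

**LEMMA 4.5.** *For every nonempty $\mathcal S\subseteq\mathcal B$ of size at most $q_0\cdots q_{i-1}$,*
$$\mathbb E\,\Phi\bigl(\textbf{Solve}(i,T,\mathcal B)\bigr)\le2^{I-i}\,\Psi_i(T,\mathcal S)+2^{-h_i}\Phi(T).$$

PROOF. We use downward induction on $i$. By Lemma 4.3, $|\mathcal S|\le m^{1/3}$.

At level $I$, the pairs within reach are those of $\bigcup_{B\in\mathcal S}E(T\cup B)$. By submodularity, each greedy round lowers $\operatorname{def}(A)$ by at least $(\operatorname{def}(A)-\Psi_I(T,\mathcal S))/|\mathcal S|$. At the end, $\operatorname{def}(A)\le\Psi_I(T,\mathcal S)+e^{-\mu}\Phi(T)$. The returned set $T'$ satisfies $A\subseteq E(T')$, and $h_I=\mu$, so the bound holds.

For $i<I$, put $a=2^{I-i-1}$ and $\eta=2^{-h_{i+1}}$, so that $2^{-h_i}=\eta^2$. Condition on Steps 1–3, take $\mathcal S'$ from Lemma 4.4, and write $\Psi'=\Psi_{i+1}(T_0,\mathcal S')$. Every $T_j$ contains $T_0$, so the induction hypothesis gives
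$$\mathbb E\,\Phi(T_j)\le a\Psi'+\eta\,\mathbb E\,\Phi(T_{j-1}).$$
Hence $\mathbb E\,\Phi(T_3)\le2a\Psi'+\eta^3\Phi(T)$. Removing the conditioning and applying Lemma 4.4,
$$\mathbb E\,\Phi(T_3)\le2a\,\Psi_i(T,\mathcal S)+(2a\eta^2+\eta)\,\eta^2\,\Phi(T).$$
Finally, $2a\eta^2\le h_i2^{-h_i}\le1/2$ and $\eta\le1/2$. □

#### 4.2.3 Size and runtime analysis

Run $\textbf{Solve}(0,\emptyset,\{\emptyset\})$. Since $T^*$ is feasible and $\ell_0=w$, we have $\Psi_0(\emptyset,\{\emptyset\})=0$. By Lemma 4.5, the output has expected deficiency at most $2^{-h_0}n^2\le1/8$. It is therefore feasible with probability at least $7/8$.

There are $3^i$ calls at level $i$. The random sets $R$ have expected total size $\sum_{i<I}3^ip_im\le\beta m/13$. By Markov's inequality, their total exceeds $\beta m/2$ with probability at most $2/13$.

Every other suppressed attribute comes from a greedy round. Each set available at level $I$ has size at most $2Iw\sqrt m$. Since $\beta\ge1/W$, these rounds contribute at most
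$$3^I\cdot\lceil m^{1/3}\rceil\mu\cdot2Iw\sqrt m=m^{5/6+o(1)}\le\beta m/2$$
attributes. As $1/8+2/13<1/3$, the output is feasible and has size at most $\beta m$ with probability at least $2/3$.

At level $i$, each list $\mathcal L_B$ has length at most $2^{6K(3/2)^ih_i}=2^{6Kh_0(3/4)^i}$. So every collection $\mathcal B$ has at most $2^{24Kh_0}=(nm)^{O(K)}$ members. Each sample has size $(nm)^{O(1)}$, and the number of calls is polylogarithmic in $m$. These bounds do not depend on $k$, and they hold even if $w$ was guessed incorrectly.

#### 4.2.4 Summary

The complete algorithm is as follows.

1. For each integer $w$ with $0\le w\le W$: if $m^w\le n$, test every set of $w$ attributes. Otherwise run $\textbf{Solve}(0,\emptyset,\{\emptyset\})$ with this value of $w$.
2. Return the smallest feasible set found, or $[m]$ if none was found.

Its ratio is at most $\max\{1,m/W\}$, which gives the following.

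**THEOREM 4.1.** *For every fixed $\varepsilon\in(0,1]$, $k$-ATTRIBUTE-ANONYMITY has a randomized algorithm with ratio $\max\{1,\varepsilon m/\log^2m\}$ and running time $(nm)^{O(1/\varepsilon^2)}$. The alphabet is arbitrary, and $k$ may be part of the input.*

## 5. CONCLUSIONS

The two problems that Meyerson and Williams proved NP-hard behave very differently under approximation. For fixed $k$, entry suppression has a constant ratio. For attribute suppression, under the randomized ETH, the threshold is $m/\log^2m$. This holds already for $k=2$ and binary data, and larger $k$ or larger alphabets do not raise it.

Some questions remain. Under the same hypothesis, the exponent of the running time needed for ratio $\varepsilon m/\log^2m$ lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-2})$, and we do not know its true order. We have not derandomized the algorithm. Finally, our lower bound uses tables with quasipolynomially many rows, so it does not determine the best ratio when $n$ is polynomial in $m$.
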